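# Honest likelihood-free inference is approximate Bayesian computation, and comparing surrogate posteriors is optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Bayesian computation (ABC) with surrogate posteriors first learns an approximate posterior and then uses it only to select simulations. We show that a selection step is necessary for valid inference, and that comparing posteriors is the optimal way to perform it. Call a likelihood-free sampler honest if its credible bounds, at one fixed level, have at least nominal average coverage for every scalar quantity and every simulator. We prove that each draw of an honest sampler has exactly the law of a rejection ABC draw with a symmetric kernel, at essentially the same simulation cost. The sampler may be sequential and may use unlimited computation and side information. At interior levels, its mean squared error exceeds that of exact posterior sampling by an explicit average of squared distances between posteriors. We then give an exactly calibrated ABC procedure based on surrogate posteriors. On every model it matches the best honest sampler, up to universal constants, the surrogate error and an exponentially small term. A second procedure is optimal in total variation up to logarithmic factors. The resulting rates are governed by the dimension of the family of posteriors, which can be large even for a scalar parameter.

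**Keywords.** Approximate Bayesian computation, surrogate posteriors, summary statistics, coverage, calibration, simulation complexity, instance optimality.

## 1 Introduction

Approximate Bayesian computation (see Sisson et al., 2019) addresses models that can be simulated but whose likelihood $f_\theta$ cannot be evaluated. Its rejection version draws $\theta$ from the prior $\pi$, simulates $z$ from $f_\theta$, and keeps $\theta$ with probability proportional to a measure $K(y,z)$ of similarity to the observation $y$. The retained values follow the quasi-posterior

$$q(d\theta\mid y)\propto \pi(d\theta)\int K(y,z)f_\theta(z)\,\lambda(dz).\tag{1}$$

Fearnhead and Prangle (2012) proposed to design ABC by maximizing accuracy subject to calibration. For point estimation under quadratic loss, this led them to compare posterior means. Forbes et al. (2021) went further and compared entire posteriors, replaced by surrogates $p_y,p_z$ learned with a Gaussian mixture model (GLLiM). They studied convergence to the true posterior as the tolerance vanishes and the surrogate improves.

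ABC on the raw data has the same limit, so convergence leaves two questions open. Once a surrogate has been learned, why run ABC at all? And for a given number of simulations, could another summary, another distance, or a different kind of algorithm do better?

We answer both questions among samplers whose credible bounds never undercover. Our first result is that such a sampler has a quasi-posterior of the form (1). If it returns $k$ values from $M$ simulations, the kernel is symmetric and the acceptance rate is $k/(M+k)$. Adaptive proposals, repeated simulations and learning can help to find a kernel, but cannot lead outside this class.

Our second result identifies the best accuracy in the class, model by model. It is given by the distances accepted by the oracle procedure of Forbes et al. (2021, Theorem 1), which compares true posteriors. A symmetrized version of their surrogate procedure attains this accuracy up to constants and the surrogate error. It remains exactly calibrated however poor the surrogate is. Neither result requires smoothness, identifiability or asymptotics.

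Section 2 discusses earlier work and Section 3 defines the setting. Two procedures are described in Section 4, and the main results are stated in Section 5. Section 6 derives rates and gives an example. Proofs are gathered in Section 8.

## 2 Related work

The errors of particular ABC estimators were analysed by Blum (2010), Fearnhead and Prangle (2012), Barber et al. (2015) and Biau et al. (2015). Lu and Wong (2025) developed a sequential method based on a distance between posteriors. Nguyen (2026) studied minimax optimality of ABC as the observed sample grows. Bansal et al. (2026) bounded the information that a summary must carry, using quantization and small-ball probabilities of the random posterior. Similar geometry appears below. Our constraint, however, is the number of simulator calls, and competing algorithms need not use a summary.

Uniformity of the rank of the true parameter among posterior draws underlies simulation-based calibration (Cook et al., 2006; Talts et al., 2018). Hermans et al. (2022) found that common likelihood-free methods undercover, which prompted work on conservative approximations (e.g., Delaunoy et al., 2023). That work concerns highest density regions. We consider bounds on arbitrary scalar quantities, since a posterior sample is meant to serve for all of them.

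The closest precedent for our representation is Theorem 2 of Vovk and Petej (2014): for binary labels, an invariantly calibrated predictor contains a Venn predictor. Analogous results hold for conformal prediction (see Tibshirani et al., 2026), and Gupta et al. (2020) showed that distribution-free calibration forces a form of binning. The argument of Vovk and Petej uses an i.i.d. sample from an unrestricted law and completeness of the order statistics. It is not available here, because the prior is known and simulations are chosen adaptively. We also assume only a coverage inequality at a single level.

Several of our tools are borrowed. Randomizing a model at a fine scale is a standard device in distribution-free lower bounds (e.g., Barber, 2020). Algorithm 1 groups observed and simulated data symmetrically, as a Venn taxonomy does. Its greedy rule is the filtering step of Charikar et al. (2002), used with nearest-neighbour radii by Jung et al. (2020). Algorithm 2 uses the parallel method of Besag and Clifford (1989), and Lemma 2 uses the change of variable of Minty (1962).

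## 3 Likelihood-free samplers

### 3.1 Honesty and calibration

Let $\Theta$ and $\mathcal Y$ be Borel subsets of Euclidean spaces. Fix a prior $\pi$ without atoms and a $\sigma$-finite measure $\lambda$ on $\mathcal Y$. A *simulator* is a jointly measurable family $f=(f_\theta)$ of densities with respect to $\lambda$. It defines a joint law $P$ on $\Theta\times\mathcal Y$, a marginal $m$ on $\mathcal Y$, and posteriors $\pi_y$. We also write $m(z)$ for the marginal density.

A *sampler with budget $M$* is a measurable randomized algorithm $S$ that receives $y$, calls the simulator at most $M$ times, and returns $k$ distinct values $\theta_1,\dots,\theta_k$. A call at $\theta$ returns an independent draw from $f_\theta$. Calls may depend on $y$ and on earlier answers, and may repeat a parameter value.

The sampler may contain any fixed side information, including the exact posteriors of the model on which its accuracy will be assessed. Its outputs are put in uniformly random order, and $q(\cdot\mid y)$ denotes the law of $\theta_1$ given $y$. Throughout, the sampler is run on $Y$, where $(\theta_0,Y)\sim P$, and

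$$\kappa=1+M/k .$$

For measurable $T:\Theta\to\mathbb R$, let $T_{(j)}$ be the $j$th smallest of $T(\theta_1),\dots,T(\theta_k)$. This is the usual upper credible bound of level $j/(k+1)$.

**Definition.** Let $1\le j\le k$. The sampler is *honest at level $j$* if, for every simulator and every $T$,

$$\Pr\big(T(\theta_0)\le T_{(j)}\big)\ge \frac{j}{k+1}.\tag{2}$$

It is *$\eta$-honest* if (2) holds with $\eta\in[0,1]$ subtracted from the right-hand side. It is *calibrated* if $(\theta_0,\dots,\theta_k)$ is exchangeable for every simulator.

For instance, $k=99$ and $j=95$ asks that 95% bounds cover at least 95% of the time, on average over the prior. A calibrated sampler is honest at every level. Our lower bounds assume only honesty at one level, while our procedures are calibrated.

**Remark.** It suffices to impose (2) when $T$ and $\theta\mapsto f_\theta\in L^1(\lambda)$ are continuous. Indeed, for arbitrary $f$ and $T$, Lusin's theorem gives a compact set on which both are continuous and which, with probability close to one, contains $\theta_0$ and all calls and outputs. Extending both continuously from this set (Dugundji, 1951) changes the probability in (2) by arbitrarily little.

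### 3.2 Measures of accuracy

Let $\Xi$ be a probability measure on a standard Borel space, and let $\varphi_\xi:\Theta\to[0,1]$ be jointly measurable. We compare distributions through the pseudometric

$$D^2(\nu,\nu')=\int\Big(\int\varphi_\xi\,d\nu-\int\varphi_\xi\,d\nu'\Big)^2\,\Xi(d\xi)\le 1.$$

Random cosine features give a multiple of the Gaussian maximum mean discrepancy. This is an $L_2$ distance between smoothed densities, available in closed form for Gaussian mixtures. On a bounded $\Theta$, half-space indicators give the energy distance, and rescaled coordinates give the distance between means.

The risk of the returned sample and the bias of the quasi-posterior are

$$R(S)=\mathbb E\,D^2\Big(\pi_Y,\frac1k\sum_{i=1}^k\delta_{\theta_i}\Big),\qquad \operatorname{Bias}(S)=\mathbb E\,\mathrm{TV}\big(\pi_Y,q(\cdot\mid Y)\big),$$

where total variation takes values in $[0,1]$. Independent draws from the exact posterior have risk $v/k$, with $v=\mathbb E D^2(\pi_Y,\delta_{\theta_0})$.

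For a measurable family of distributions $p=(p_y)$, let $\epsilon^p_u(y)$ be the $u$-quantile of $D(p_y,p_Z)$ under $Z\sim m$. This is the ABC tolerance giving acceptance rate $u$. Set

$$\tau_\kappa^2(p)=\mathbb E\Big[\kappa\int_0^{1/\kappa}\epsilon_u^p(Y)^2\,du\Big],$$

the mean squared distance among accepted simulations at acceptance rate $1/\kappa$. We write $\tau_\kappa(\pi)$ when $p_y=\pi_y$.

Finally, let $\mathcal K_\kappa(m)$ be the set of symmetric measurable $K:\mathcal Y^2\to[0,\kappa]$ with $\int K(y,z)\,m(dz)=1$ for all $y$. If this equality holds only almost everywhere, we set $K=1$ on the exceptional rows and columns. Define

$$\beta_P(\kappa)=\min_{K\in\mathcal K_\kappa(m)}\int \mathrm{TV}\Big(\pi_y,\int K(y,z)\pi_z\,m(dz)\Big)\,m(dy).\tag{3}$$

The minimum exists because $\mathcal K_\kappa(m)$ is weak-star compact in $L^\infty(m\otimes m)$ and the criterion is a supremum of continuous affine functions.

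## 4 Calibrated ABC with surrogate posteriors

Surrogates are learned on separate data and treated as fixed.

### 4.1 Selection by clustering

Forbes et al. (2021) retain the simulations whose surrogate posteriors are nearest to $p_y$. Being a near neighbour is not a symmetric relation. The following variant restores symmetry.

> **Algorithm 1** (surrogate posteriors $p$, number of simulations $N\ge k$)
>
> 1. **Simulation.** Draw $(\tilde\theta_i,z_i)$, $1\le i\le N$, independently from the prior and the simulator. Set $z_0=y$.
> 2. **Distances.** For $0\le i,l\le N$, compute $d_{il}=D(p_{z_i},p_{z_l})$. Let $\rho_i$ be the $k$th smallest of the $d_{il}$ with $l\ne i$.
> 3. **Centres.** Visit the indices by increasing $\rho_i$, breaking ties uniformly at random. Make $i$ a centre if $d_{ic}>2\rho_i$ for every earlier centre $c$.
> 4. **Clusters.** Assign each index to its nearest centre, choosing the earliest in case of ties.
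> 5. **Selection.** Draw $k$ nonzero indices uniformly without replacement from the cluster of $0$. Return their parameters.

We show in Section 8.2 that every cluster has at least $k+1$ members.

### 4.2 Selection by reversible moves

The second procedure uses a surrogate joint law $\hat P$, such as the one fitted by GLLiM, with marginal $\hat m$ and posteriors $p_y$. Let $\hat K\in\mathcal K_{\kappa+1}(\hat m)$ attain $\beta_{\hat P}(\kappa+1)$. Finding $\hat K$ is a convex problem that needs no simulator calls. By Jensen's inequality, $\hat K$ can be taken to depend only on $(p_y,p_z)$.

> **Algorithm 2** (kernel $\hat K$, integer $n\ge\kappa+1$)
>
> 1. **Runs.** A run consists of $n$ steps. In each, draw a pair $(\theta',z')$ from the prior and the simulator. Accept it as the new state with probability $\hat K(z,z')/(\kappa+1)$, where $z$ is the current data value. The run *succeeds* if it accepts at least once.
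> 2. **Moves.** Draw a fresh pair $x^*$. Perform one run from the current state and an independent run from $x^*$. If both succeed, move to the endpoint of the first. Otherwise move to $x^*$.
> 3. **Selection.** Make one move from $y$. From the resulting state, make $k$ independent moves and return their parameters.

## 5 Theoretical properties

### 5.1 Honest samplers are ABC samplers

**Theorem 1.** *Let $S$ have budget $M$ and be honest at some level $j$. For every simulator $f$, there is $K\in\mathcal K_\kappa(m)$ such that, for $\lambda$-almost every $y$,*

$$q(d\theta\mid y)=\pi(d\theta)\int K(y,z)f_\theta(z)\,\lambda(dz)=\int K(y,z)\,\pi_z(d\theta)\,m(dz).\tag{4}$$

*If $1<j<k$, then moreover $(\theta_1,\theta_2)$ has the same law as $(\theta_0,\theta_1)$. If $S$ draws its outputs, after its last call, from distributions without atoms, then $K=1$.*

Rejection ABC with acceptance probability $K(y,z)/\kappa$ therefore produces $k$ draws from the same quasi-posterior with $M+k$ calls on average. The kernel may depend on $f$.

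The last assertion answers our first question. Sampling directly from a fitted density, such as a Gaussian mixture or a neural posterior, can be honest only if $q(\cdot\mid y)$ is the prior.

**Sketch of the proof of Theorem 1.** A test quantity that behaves like independent noise attains equality in (2), and thus minimizes coverage. The second-order condition at this minimum forces the law of $(\theta_0,\theta_1)$ to be symmetric. We then alter the simulator on two sparse random subsets of $\Theta$. Symmetry equates the probability of moving from the first subset to the second with that of moving back. One probability is linear in the simulator on the first subset, and the other is linear in the simulator on the second. Both must therefore be bilinear, which gives (4). Details are in Section 8.1.

### 5.2 Optimal accuracy of the sample

Write $\mathcal E(S)=(R(S)-v/k)^{1/2}$ for the excess error over exact posterior sampling.

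**Theorem 2.** *Let $1<j<k$. Fix any simulator and any surrogate $p$, and put $\delta^2=\mathbb E D^2(p_Y,\pi_Y)$. Let $S$ be any sampler with budget $M$ that is honest at level $j$, and let $S_1$ be Algorithm 1 with $N=4(M+k)$.*

*(i) With $K$ as in Theorem 1,*

$$R(S)=\frac vk+\frac{k+1}{2k}\iint D^2(\pi_y,\pi_z)\,K(y,z)\,m(dy)\,m(dz).\tag{5}$$

*In particular, $\mathcal E(S)\ge\tau_\kappa(\pi)/\sqrt2$.*

*(ii) The sampler $S_1$ is calibrated, and $\mathcal E(S_1)\le 4\tau_\kappa(p)+2\delta+3e^{-k/8}$.*

*(iii) The two samplers satisfy*

$$\mathcal E(S_1)\le 6\,\mathcal E(S)+9\delta+3e^{-k/8}.$$

This answers the second question. Whatever an honest sampler computes internally, (5) charges it for the distance between the posteriors of the data that its kernel matches. The appropriate summary is thus the posterior, and the appropriate discrepancy is the distance in which accuracy is measured. When $D$ compares means, we recover the summary of Fearnhead and Prangle (2012).

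**Remark.** The proof gives a bound that tolerates systematic errors in the surrogate. For any map $\Lambda$ on distributions that is $L$-Lipschitz for $D$,

$$\mathcal E(S_1)\le\Big(1+\frac1k\Big)\Big[\big(\mathbb E D^2(\pi_Y,\Lambda(p_Y))\big)^{1/2}+2L\,(\mathbb E\rho_0^2)^{1/2}\Big].\tag{6}$$

The algorithm does not need to know $\Lambda$. The ABC step can therefore be much more accurate than the surrogate that drives it.

### 5.3 Optimal accuracy of the quasi-posterior

**Theorem 3.** *Fix any simulator and any surrogate joint law $\hat P$.*

*(i) Every sampler $S$ with budget $M$ that is honest at some level satisfies $\operatorname{Bias}(S)\ge\beta_P(\kappa)$.*

*(ii) Algorithm 2, denoted $S_2$, is calibrated. With $t=n/(\kappa+1)$, it makes at most $10t(M+k)$ calls and satisfies*

$$\operatorname{Bias}(S_2)\le 2t\,\beta_P(\kappa)+26\,t\,\mathrm{TV}(P,\hat P)+4e^{-t}.$$

Taking $t$ of order $\log M$ shows that (3) gives the optimal bias on every model, up to logarithmic factors in error and budget and an arbitrarily high power of $1/M$.

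### 5.4 Approximate coverage

A lower bound of the same kind holds when some undercoverage is allowed.

**Theorem 4.** *Let $S$ have budget $M$ and be $\eta$-honest at a level $1<j<k$. Assume the following:*

*(A1) $S$ never calls the simulator twice at the same parameter value;*

*(A2) the simulator on which $S$ is assessed satisfies $f_\theta(z)\le L\,m(z)$ for all $\theta,z$.*

*Then, for a constant $C$ depending only on $j$ and $k$,*

$$R(S)\ge \frac vk+\frac12\tau^2_{L\kappa}(\pi)-C\sqrt\eta .$$

Assumption (A1) covers methods trained on prior simulations and sequential methods with continuous proposals. Assumption (A2) holds when the joint density is bounded above and below on a compact set, as in Forbes et al. (2021, Theorem 2). The constant does not grow with the budget or the dimensions.

## 6 Rates and illustration

Let $H=L^2(\Xi)$, let $\varphi(\theta)\in H$ be the function $\xi\mapsto\varphi_\xi(\theta)$, and let $\mu_y=\int\varphi\,d\pi_y$. Then $D(\pi_y,\pi_z)=\|\mu_y-\mu_z\|$. The assumptions below say that the posteriors form an $r$-dimensional family.

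**Theorem 5.** *Let $r\ge3$ and assume the following:*

*(B1) for some bounded linear $U:H\to\mathbb R^r$, the law of $U\mu_Y$ is not singular with respect to Lebesgue measure;*

*(B2) $d\pi_y/d\pi=\Phi(s(y))$, where the statistic $s$ takes values in a compact convex subset of $\mathbb R^r$ on which the $L^1(\pi)$-valued map $\Phi$ has a Lipschitz derivative.*

*Then there are $c,C>0$ such that, for all $\kappa\ge1$,*

$$c\,\kappa^{-2/r}\le\tau_\kappa^2(\pi)\le\beta_P(\kappa)\le C\kappa^{-2/r}.$$

The upper bound requires no regularity of the law of $s(Y)$.

Combining this with Theorem 3, the smallest bias of an honest sampler with fixed $k$ is $M^{-2/r}$, up to logarithmic factors. For $v>0$, Theorem 2 shows that the smallest risk over all $k$ and all interior levels is of order

$$\min_k\Big\{\frac1k+\Big(\frac{k}{M+k}\Big)^{2/r}\Big\}\asymp M^{-2/(r+2)}.$$

Algorithm 1 attains it whenever $\delta=O(M^{-1/(r+2)})$. This is the rate associated with the noisy ABC of Fearnhead and Prangle (2012), which is therefore unimprovable by any honest method at an interior level. Ordinary ABC can reach $M^{-4/(r+4)}$ under smoothness conditions (Barber et al., 2015), so guaranteed coverage has a polynomial price.

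**Example: a scalar parameter.** Let $\theta$ be uniform on $[-1,1]$, and let $y$ consist of $d\ge3$ independent Cauchy observations with location $\theta$ and unit scale. Take $\varphi_\xi(\theta)=\mathbf 1\{\theta\le\xi\}$ with $\xi$ uniform on $[-1,1]$.

With $s_i=\arctan y_i$, the posterior density is proportional to

$$\prod_{i=1}^d\{\cos^2s_i+(\sin s_i-\theta\cos s_i)^2\}^{-1}.$$

This is smooth and positive on $[-\pi/2,\pi/2]^d\times\Theta$, so (B2) holds with $r=d$.

For (B1), fix $y^*$ with distinct coordinates and let $u_i(\theta)=\partial_{y_i}\log f_\theta(y^*)$. Integration by parts shows that $\int u_i\,d\pi_y$ is a continuous affine function of $\mu_y$. The Jacobian of $y\mapsto(\int u_i\,d\pi_y)_{i\le d}$ at $y^*$ is the covariance matrix of the $u_i$ under $\pi_{y^*}$. It is nonsingular because the $u_i$ are rational functions with distinct poles. The inverse function theorem now gives (B1) with $r=d$.

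Thus every honest sampler needs at least of order $\varepsilon^{-d/2}$ simulations to reach bias $\varepsilon$ in this one-parameter model. This holds even if it is given the exact posterior as side information.

## 7 Conclusion and perspectives

Requiring coverage for all quantities and all simulators determines the form of a likelihood-free quasi-posterior. Within that form, comparing posteriors is optimal. A surrogate then affects accuracy only, while a symmetric selection step supplies validity.

The results have limits. Honesty ranges over simulators with no known modulus of continuity. The lower bounds do not apply to guarantees restricted to a smaller class, or to one preselected credible region. Theorem 2 concerns Hilbertian distances and does not cover the mixture Wasserstein distance. Algorithm 2 is efficient in simulator calls, but we make no claim about the cost of computing its kernel. We do not know whether its logarithmic factors can be removed.

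## 8 Proofs

A *marked simulator* is a jointly measurable family of densities $g_{\theta,\omega}$ with $\omega\in[0,1]$. It defines the following *marked experiment*.

Draw $\theta_0\sim\pi$, an independent uniform mark $\omega_0$, and $Y\sim g_{\theta_0,\omega_0}$. Run $S$ on $Y$. List the distinct parameter values that it uses in order of appearance, calls first and unshuffled outputs last, as $\vartheta_1,\vartheta_2,\dots$. There are at most $M+k$ of them. Each $\vartheta_l$ receives a fresh uniform mark $\omega$, and all calls at $\vartheta_l$ are answered from $g_{\vartheta_l,\omega}$. For $0\le i\le k$, let $x_i$ be the pair formed by $\theta_i$ and its mark.

The following lemma is proved in Section 8.6.1.

**Lemma 1.** *Let $S$ be $\eta$-honest at level $j$. In every marked experiment:*

*(i) if $\eta=0$, then $(x_0,x_1)$ and $(x_1,x_0)$ have the same law;*

*(ii) if $1<j<k$, then for all measurable $a,b$ with values in $[-1,1]$, the quantities*

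$$\mathbb E[a(x_1)-a(x_0)],\quad \mathbb E[a(x_1)a(x_2)-a(x_0)a(x_1)],\quad \mathbb E[a(x_0)b(x_1)-b(x_0)a(x_1)]$$

*are at most $C\sqrt\eta$ in absolute value, with $C$ depending only on $j,k$.*

### 8.1 Proof of Theorem 1

For a simulator $g$, let $\Pr_y^{l,g}$ be the law of an execution of $S$ on $y$ in which calls at $\vartheta_l$ are answered by $g$ and all others by $f$. Set

$$W_g(B\mid y)=\sum_{l=1}^{M+k}\Pr\nolimits_y^{l,g}\big(\vartheta_l\text{ exists and }\theta_1=\vartheta_l\in B\big).$$

The outputs are distinct and randomly ordered, so each term is at most $1/k$. Hence

$$0\le W_g(\Theta\mid y)\le\kappa,\qquad W_f(B\mid y)=q(B\mid y).\tag{7}$$

Take two simulators $g,g'$ and $0<u<1/2$. Consider the marked simulator equal to $g_\theta$ if $\omega<u$ (type 1), to $g'_\theta$ if $u\le\omega<2u$ (type 2), and to $f_\theta$ otherwise.

Draw in advance the $M+k$ marks that may be assigned to the $\vartheta_l$. The probability that at least two are below $2u$ is $O(u^2)$. Mark $l$ has type 2 and all others are at least $2u$ with probability $u(1-2u)^{M+k-1}$, and the execution then has law $\Pr_y^{l,g'}$. Therefore, uniformly in $y$,

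$$\Pr(\theta_1\in B,\ \theta_1\text{ has type 2}\mid Y=y)=uW_{g'}(B\mid y)+O(u^2).$$

Given $Y$, the execution is independent of $x_0$. The probability that $\theta_0\in A$ has type 1 and $\theta_1\in B$ has type 2 is thus

$$u^2\int_A\pi(d\theta)\int g_\theta(y)W_{g'}(B\mid y)\,\lambda(dy)+O(u^3).$$

By Lemma 1(i), this equals the probability that $\theta_0\in B$ has type 2 and $\theta_1\in A$ has type 1. Dividing by $u^2$ and letting $u\to0$ gives

$$\int_A\pi(d\theta)\int g_\theta(y)W_{g'}(B\mid y)\,\lambda(dy)=\int_B\pi(d\theta)\int g'_\theta(y)W_{g}(A\mid y)\,\lambda(dy).\tag{8}$$

Regard densities $\nu,\nu'$ on $\mathcal Y$ as simulators that do not depend on $\theta$, and put

$$J(\nu,\nu')=\int\nu(y)W_{\nu'}(\Theta\mid y)\,\lambda(dy)\in[0,\kappa].$$

This is affine in $\nu$. By (8) with $A=B=\Theta$ it is symmetric, and so it is also affine in $\nu'$. It therefore extends to a bounded bilinear form on $L^1(\lambda)\times L^1(\lambda)$.

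Every such form is integration against a function in $L^\infty(\lambda\otimes\lambda)$, because the projective tensor product of $L^1(\lambda)$ with itself is $L^1(\lambda\otimes\lambda)$ (Ryan, 2002, Chapter 2). Hence

$$J(\nu,\nu')=\iint K(y,z)\nu(y)\nu'(z)\,\lambda(dy)\,\lambda(dz),$$

and testing on rectangles shows that $K$ can be chosen symmetric with values in $[0,\kappa]$.

Now apply (8) with $A=\Theta$, $g=\nu$ and $g'=f$. By (7),

$$\int\nu(y)\,q(B\mid y)\,\lambda(dy)=\int_BJ(f_\theta,\nu)\,\pi(d\theta).$$

Since $\nu$ is arbitrary and the Borel sets of $\Theta$ are countably generated, (4) follows. Taking $B=\Theta$ gives $\int K(y,z)\,m(dz)=1$ for almost every $y$.

If $1<j<k$, apply Lemma 1 with $g_{\theta,\omega}=f_\theta$. The laws of $(\theta_0,\theta_1)$ and $(\theta_1,\theta_2)$ are both symmetric and agree on all functions $a\otimes a$. By polarization they are equal.

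Under the last hypothesis of the theorem, the event $\theta_1=\vartheta_l$ almost surely requires that no call be made at $\vartheta_l$. Its probability under $\Pr_y^{l,g}$ is then independent of $g$. So $W_g(\Theta\mid y)=W_f(\Theta\mid y)=1$, and $K=1$. ∎

### 8.2 Proof of Theorem 2

**Part (i).** Put $\gamma_0=\mathbb E\|\mu_Y\|^2$ and $\gamma_1=\mathbb E\langle\varphi(\theta_0),\varphi(\theta_1)\rangle$. Given $Y$, the parameter $\theta_0$ is independent of the outputs, so $\gamma_1=\mathbb E\langle\mu_Y,\varphi(\theta_1)\rangle$. Expanding the square, every sampler satisfies

$$R(S)=\gamma_0-2\gamma_1+\frac1k\mathbb E\|\varphi(\theta_1)\|^2+\Big(1-\frac1k\Big)\mathbb E\langle\varphi(\theta_1),\varphi(\theta_2)\rangle.\tag{9}$$

By Theorem 1, the last two expectations equal $\mathbb E\|\varphi(\theta_0)\|^2=\gamma_0+v$ and $\gamma_1$. Thus

$$R(S)=\frac vk+\Big(1+\frac1k\Big)(\gamma_0-\gamma_1).\tag{10}$$

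Let $(Y,Z)$ have law $K\cdot(m\otimes m)$, both of whose marginals are $m$. By (4), $\gamma_1=\mathbb E\langle\mu_Y,\mu_Z\rangle$. Hence $\gamma_0-\gamma_1=\frac12\mathbb E\|\mu_Y-\mu_Z\|^2$, which is (5).

Among laws with density at most $\kappa$ with respect to $m$, the mean of a function is minimized by placing density $\kappa$ on its lowest values. Therefore, for any family $p$,

$$\mathbb E D^2(p_Y,p_Z)\ge\tau_\kappa^2(p).\tag{11}$$

Taking $p_y=\pi_y$ finishes part (i).

**Part (ii): the clusters.** Each index $i$ has a centre within distance $2\rho_i$, so its assigned centre $c(i)$ satisfies $d_{i,c(i)}\le2\rho_i$. Distinct centres satisfy $d_{cc'}>2\max(\rho_c,\rho_{c'})$. If $d_{lc}\le\rho_c$, it follows that $d_{lc'}>\rho_c$ for every other centre $c'$, so $l$ is assigned to $c$. Every cluster therefore has at least $k+1$ members.

**Calibration.** Set $\tilde\theta_0=\theta_0$. The $N+1$ pairs $(\tilde\theta_i,z_i)$ are i.i.d., and the clustering rule is permutation equivariant. We may therefore replace the index $0$ by a uniform index $I_0$ without changing the joint law of the observed and selected pairs.

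Given the clusters, $(I_0,I_1,\dots,I_k)$ is then obtained by choosing a cluster with probability proportional to its size and drawing $k+1$ of its members without replacement. This vector is exchangeable, so $S_1$ is calibrated.

**Accuracy.** Formula (10) applies to $S_1$. Given the data values and the selected indices, the parameters are independent with laws $\pi_{z_i}$. Consequently

$$\gamma_0-\gamma_1=\tfrac12\mathbb E\|\mu_{z_{I_0}}-\mu_{z_{I_1}}\|^2.$$

For a cluster $G$ of size $h\ge k+1$ and any $w\in H$, the variance identity gives

$$\frac1{2h(h-1)}\sum_{i,l\in G}\|\mu_{z_i}-\mu_{z_l}\|^2\le\frac1{h-1}\sum_{i\in G}\|\mu_{z_i}-w\|^2\le\Big(1+\frac1k\Big)\frac1h\sum_{i\in G}\|\mu_{z_i}-w\|^2.$$

Take $w=\int\varphi\,d\Lambda(p_{z_c})$, where $c$ is the centre of $G$, and average over clusters. This yields

$$\mathcal E(S_1)\le\Big(1+\frac1k\Big)\Big(\mathbb E D^2\big(\pi_Y,\Lambda(p_{z_{c(0)}})\big)\Big)^{1/2}.$$

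The triangle inequality and $d_{0,c(0)}\le2\rho_0$ now give (6).

Given $Y$, the number of simulations within distance $\epsilon^p_{1/(2\kappa)}(Y)$ is binomial with mean at least $N/(2\kappa)=2k$. By Chernoff's bound, it is smaller than $k$ with probability at most $e^{-k/4}$. Since quantiles are nondecreasing and $D\le1$,

$$\mathbb E\rho_0^2\le\mathbb E\,\epsilon^p_{1/(2\kappa)}(Y)^2+e^{-k/4}\le2\tau_\kappa^2(p)+e^{-k/4}.$$

Using (6) with $\Lambda$ the identity and $k\ge3$, we obtain

$$\mathcal E(S_1)\le\tfrac43\big(\delta+2\sqrt2\,\tau_\kappa(p)+2e^{-k/8}\big),\tag{12}$$

which proves (ii).

**Part (iii).** Apply (11) with the kernel of $S$. Since $Y$ and $Z$ both have law $m$, the triangle inequality and (5) give

$$\tau_\kappa(p)\le\big(\mathbb E D^2(\pi_Y,\pi_Z)\big)^{1/2}+2\delta\le\sqrt2\,\mathcal E(S)+2\delta.$$

Substitute this in (12), and note that $16/3<6$ and $(4+16\sqrt2)/3<9$. ∎

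### 8.3 Proof of Theorem 3

Part (i) follows from (3) and (4). For part (ii), the number of calls is $(k+1)(2n+1)\le10tk\kappa=10t(M+k)$. Write $\Delta=\mathrm{TV}(P,\hat P)$.

**Step 1: calibration.** View the states as pairs $x=(\theta,z)$. The algorithm never uses the parameter of its starting state.

Since $\hat K$ is symmetric, one step is reversible with respect to $P$, for any simulator, and so are $n$ steps. Removing the paths with no acceptance removes a measure on the diagonal. The sub-probability kernel $Q$ describing a successful run is therefore reversible.

Let $a(x)$ be the probability of success from $x$, and let $\bar a=\int a\,dP$. A move has kernel

$$\tilde Q(x,dx')=\bar a\,Q(x,dx')+\{1-a(x)a(x')\}P(dx'),$$

which is again reversible. Hence $(\theta_0,Y)$ and the $k$ selected pairs have the exchangeable law $\int P(dx)\prod_{i=0}^k\tilde Q(x,dx_i)$. The outputs are different draws from the prior, so they are almost surely distinct.

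**Step 2: the bias when all pairs are drawn from $\hat P$.** For a Markov kernel $G$ on $\mathcal Y$ preserving $\hat m$, put

$$\ell(G)=\int\mathrm{TV}\Big(p_y,\int G(y,dz)\,p_z\Big)\hat m(dy).$$

Convexity and invariance give $\ell(GG')\le\ell(G)+\ell(G')$. One step applies $\hat K(y,z)\hat m(dz)$ with probability $1/(\kappa+1)$ and otherwise stays in place. Thus $n$ steps have $\ell\le t\beta_{\hat P}(\kappa+1)$.

A run fails with probability at most $e^{-t}$, so a move differs from its first run with probability at most $2e^{-t}$. Decisions depend on data values only, so the parameter attached to a selected $z$ has law $p_z$. Each output results from two moves. The bias in this experiment is therefore at most

$$2t\beta_{\hat P}(\kappa+1)+4e^{-t}.\tag{13}$$

**Step 3: transfer to $P$.** Couple the experiments under $P$ and $\hat P$, using a maximal coupling for each pair drawn and common uniforms for acceptances. The output $\theta_1$ involves the observed pair, two fresh pairs and four runs.

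In the $\hat P$ experiment, the data value $\hat Z$ before any step has law $\hat m$ and is independent of the two coupled proposals. Let $z',\hat z'$ be their data values. The probability that the experiments first separate at this step is at most

$$\frac1{\kappa+1}\,\mathbb E\Big[\mathbf 1\{\text{the proposals differ}\}\big(\hat K(\hat Z,z')+\hat K(\hat Z,\hat z')\big)\Big]=\frac{2\Delta}{\kappa+1}.$$

The two laws of $(\theta_1,Y)$ thus differ by at most $(3+8t)\Delta$. The bias is the total variation distance between the law of $(\theta_1,Y)$ and the joint law of the model. Hence $\operatorname{Bias}(S_2)$ exceeds (13) by at most $(4+8t)\Delta$.

**Step 4: comparison of the optima.** We show that

$$\beta_{\hat P}(\kappa+1)\le\beta_P(\kappa)+7\Delta.\tag{14}$$

Let $K$ attain $\beta_P(\kappa)$. Put $m_0=m\wedge\hat m$, $\Gamma=K\cdot(m\otimes m)$ and $\Gamma_0=K\cdot(m_0\otimes m_0)$. Since $K$ has unit row integrals, $\Gamma_0$ has mass $\sigma\ge1-2\Delta$. Its marginal is $w\cdot\hat m$ for some $0\le w\le1$. The symmetric measure

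$$\hat\Gamma=\sigma\Gamma_0+(1-w\otimes w)\cdot(\hat m\otimes\hat m)$$

has marginals $\hat m$ and density at most $\kappa+1$ with respect to $\hat m\otimes\hat m$. Both $\Gamma$ and $\hat\Gamma$ dominate $\sigma\Gamma_0$, so $\mathrm{TV}(\Gamma,\hat\Gamma)\le1-\sigma^2\le4\Delta$.

If $(Y,Z)\sim\Gamma$ and $\theta\sim\pi_Z$, the law of $(\theta,Y)$ is at distance $\beta_P(\kappa)$ from $P$. Replacing $\pi_Z$ by $p_Z$ costs at most

$$\int\mathrm{TV}(\pi_z,p_z)\,m(dz)\le\mathrm{TV}(P,\hat P)+\mathrm{TV}(m,\hat m)\le2\Delta.$$

Replacing $\Gamma$ by $\hat\Gamma$ costs $4\Delta$, and replacing the target $P$ by $\hat P$ costs $\Delta$. This proves (14).

Altogether, $\operatorname{Bias}(S_2)\le2t\beta_P(\kappa)+(22t+4)\Delta+4e^{-t}$. Since $t\ge1$, the claim follows. ∎

### 8.4 Proof of Theorem 4

Fix $\varepsilon>0$. As $H$ is separable, there is a countable Borel partition of $\mathcal Y$ such that $z\mapsto\mu_z$ varies by at most $\varepsilon$ on each cell.

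Define a marked simulator as follows. The mark of $\theta$ selects a cell $G$ with probability $\int_Gf_\theta\,d\lambda$, and calls are answered from $f_\theta$ conditioned on $G$. By (A1), $(\theta_0,Y,\theta_1,\dots,\theta_k)$ has the same law as under $f$.

Let $u(x)\in H$ be the value of $\mu$ at a fixed point of the cell selected by $x$. Then $\|u(x_0)-\mu_Y\|\le\varepsilon$. Below, $\approx$ means equality up to $C(\sqrt\eta+\varepsilon)$. We apply Lemma 1(ii) for each $\xi$ and integrate over $\xi$.

Its first two bounds and (9) give

$$R(S)\approx v/k+(1+1/k)(\gamma_0-\gamma_1).$$

Its third bound, together with conditional independence of $\theta_0$ and $x_1$ given $Y$, gives

$$\gamma_1=\mathbb E\langle\mu_Y,\varphi(\theta_1)\rangle\approx\mathbb E\langle u(x_0),\varphi(\theta_1)\rangle\approx\mathbb E\langle\varphi(\theta_0),u(x_1)\rangle=\mathbb E\langle\mu_Y,u(x_1)\rangle.$$

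Its first bound also gives $\mathbb E\|u(x_1)\|^2\approx\gamma_0$. Draw $Z$ from $m$ conditioned on the cell of $x_1$. Then

$$\gamma_0-\gamma_1\approx\tfrac12\mathbb E\|\mu_Y-u(x_1)\|^2\approx\tfrac12\mathbb E\|\mu_Y-\mu_Z\|^2.$$

Given $Y$ and the past, each new value $\vartheta_l$ selects the cell $G$ with probability at most $Lm(G)$, by (A2). There are at most $M+k$ such values, and each output is placed first with probability $1/k$. Given $Y$, the variable $Z$ therefore has density at most $L\kappa$ with respect to $m$.

As in (11), $\mathbb E\|\mu_Y-\mu_Z\|^2\ge\tau^2_{L\kappa}(\pi)$. Letting $\varepsilon\to0$ concludes the proof. ∎

### 8.5 Proof of Theorem 5

**First inequality.** The Hardy–Littlewood maximal function of the law of $U\mu_Y$ is finite Lebesgue-almost everywhere. By (B1) and boundedness of $U$, there are $A<\infty$ and a set of $y$ of positive $m$-measure on which

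$$m\{z:D(\pi_y,\pi_z)\le\varepsilon\}\le A\varepsilon^r\quad\text{for all }\varepsilon>0.$$

On that set $\epsilon^\pi_u(y)\ge(u/A)^{1/r}$, and the inequality follows.

**Second inequality.** Let $K\in\mathcal K_\kappa(m)$ and $(Y,Z)\sim K\cdot(m\otimes m)$. By (11) and equality of the marginals,

$$\tau_\kappa^2(\pi)\le\mathbb E\|\mu_Y-\mu_Z\|^2=2\,\mathbb E\big\langle\mu_Y-\tfrac12,\ \mu_Y-\mathbb E[\mu_Z\mid Y]\big\rangle.$$

For each $\xi$, the first factor is at most $1/2$ in absolute value and the second is at most $\mathrm{TV}(\pi_Y,\mathbb E[\pi_Z\mid Y])$. Minimize over $K$.

**Third inequality.** By (B2) and Taylor's formula,

$$\mathbb E\,\mathrm{TV}\big(\pi_Y,\mathbb E[\pi_Z\mid Y]\big)\le C\Big\{\mathbb E\big|s(Y)-\mathbb E[s(Z)\mid Y]\big|+\mathbb E|s(Y)-s(Z)|^2\Big\}.$$

After rescaling $s$, Lemma 2 below bounds the right-hand side by a multiple of $\kappa^{-2/r}$ for a suitable $K$. ∎

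### 8.6 Auxiliary results

#### 8.6.1 Proof of Lemma 1

**Step 1: coverage holds in marked experiments.** Let $V_0,\dots,V_k$ be independent uniforms, independent of the experiment. Let $T_i=T(x_i,V_i)$ for a measurable $T$, and let $T_{(j)}$ be the $j$th smallest of $T_1,\dots,T_k$. We claim that

$$\Pr(T_0>T_{(j)})\le1-\frac j{k+1}+\eta.\tag{15}$$

Take a refining sequence of finite Borel partitions of $\Theta$ that separates points. For one of these partitions, give each cell $G$ independent uniforms $\omega_G,V_G$, and write $G(\theta)$ for the cell of $\theta$. Given these variables, $\theta\mapsto g_{\theta,\omega_{G(\theta)}}$ is a simulator and $\theta\mapsto T(\theta,\omega_{G(\theta)},V_{G(\theta)})$ is a test quantity. The coverage inequality holds for them, and hence on average.

Reveal the variables of a cell when it is first visited. This couples the experiment with the marked experiment so that they agree whenever $\theta_0,\vartheta_1,\vartheta_2,\dots$ lie in different cells.

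In the marked experiment these finitely many points are almost surely distinct. Indeed, given $Y$, the parameter $\theta_0$ is independent of the $\vartheta_l$ and its law is absolutely continuous with respect to $\pi$, which has no atoms. The probability of agreement therefore tends to one along the sequence, which proves (15).

**Step 2: expansion around pure noise.** Let $\chi,\zeta$ be continuously differentiable on $[0,1]$, vanish at both endpoints, and satisfy $|\chi'|+|\zeta'|\le1$. Put

$$h_t(x)=a(x)\chi(t)+b(x)\zeta(t).$$

For $|s|\le1$, $G_x(t)=t+sh_t(x)$ is a continuous distribution function on $[0,1]$. Use the test quantity $T(x,V)=G_x^{-1}(V)$.

Let $\Psi(u_1,\dots,u_k)$ be the probability of at least $j$ successes in independent trials with success probabilities $u_i$. The left-hand side of (15) is

$$F(s)=\mathbb E\int_0^1\Psi\big(G_{x_1}(t),\dots,G_{x_k}(t)\big)\{1+s\,\partial_th_t(x_0)\}\,dt=\sum_{l=0}^{k+1}c_ls^l.$$

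At $s=0$ the $T_i$ are i.i.d. uniform, so $c_0=1-j/(k+1)$. Hence $F(s)\le F(0)+\eta$.

Since $0\le F\le1$ on $[-1,1]$, its coefficients are bounded in terms of $k$ alone. Evaluating $F$ at $\pm\eta^{1/2}$, and averaging its values at $\pm\eta^{1/4}$, gives

$$|c_1|\le C\sqrt\eta,\qquad c_2\le C\sqrt\eta.\tag{16}$$

For $\eta=0$, these are the first- and second-order conditions at a maximum.

Let $\psi(t)=\Psi(t,\dots,t)$, so that $\psi'(t)$ is a positive multiple of $t^{j-1}(1-t)^{k-j}$. Define

$$Q_{01}(a,b)=\mathbb E\,a(x_0)b(x_1),\qquad Q_{12}(a,b)=\mathbb E\,a(x_1)b(x_2).$$

When $k=1$, we have $\psi''=0$ and terms containing $Q_{12}$ are absent. The function $\Psi$ is symmetric and affine in each argument, and the outputs are randomly ordered. Therefore

$$c_1=\int_0^1\big\{\psi'\,\mathbb Eh_t(x_1)+\psi\,\mathbb E\,\partial_th_t(x_0)\big\}dt,\qquad c_2=\int_0^1\big\{\tfrac12\psi''Q_{12}(h_t,h_t)+\psi'Q_{01}(\partial_th_t,h_t)\big\}dt.$$

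Write $\Omega=Q_{01}(a,b)-Q_{01}(b,a)$. Bilinearity gives

$$2Q_{01}(\partial_th_t,h_t)=\frac d{dt}Q_{01}(h_t,h_t)+\Omega\,(\chi'\zeta-\chi\zeta').$$

Integrating by parts, we obtain

$$c_1=\int_0^1\psi'\,\mathbb E[h_t(x_1)-h_t(x_0)]\,dt,\tag{17}$$

$$2c_2=\int_0^1\psi''\,(Q_{12}-Q_{01})(h_t,h_t)\,dt+\Omega\int_0^1\psi'(\chi'\zeta-\chi\zeta')\,dt.\tag{18}$$

**Step 3: proof of (i).** If $\eta=0$, the right-hand side of (18) is nonpositive. By homogeneity this remains true without the restriction on $|\chi'|+|\zeta'|$. Take

$$\chi(t)=t(1-t)\sin(nt),\qquad\zeta(t)=t(1-t)\cos(nt).$$

The first integral in (18) is bounded in $n$, while $\chi'\zeta-\chi\zeta'=n\,t^2(1-t)^2$. Letting $n\to\infty$ gives $\Omega\le0$. Exchanging $a$ and $b$ gives $\Omega=0$, which proves (i).

**Step 4: proof of (ii).** Take first $\zeta=0$. A fixed nonzero $\chi\ge0$ in (16) and (17) gives the first bound. Formula (18) becomes

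$$2c_2=(Q_{12}-Q_{01})(a,a)\int_0^1\psi''\chi^2\,dt.$$

Since $1<j<k$, the function $\psi''$ is positive to the left of $(j-1)/(k-1)$ and negative to its right, within $(0,1)$. Choosing $\chi$ supported on each side in turn, (16) gives the second bound.

Finally, fix $\chi,\zeta$ for which the last integral in (18) is positive, such as a rescaled pair from Step 3. By the second bound applied to $h_t$, the first integral in (18) is $O(\sqrt\eta)$. Hence $\Omega\le C\sqrt\eta$, and exchanging $a$ and $b$ gives the third bound. ∎

#### 8.6.2 Symmetric kernels with second-order bias

**Lemma 2.** *Let $r\ge3$, let $m$ be any probability measure on $\mathcal Y$, and let $s$ map $\mathcal Y$ measurably into the unit ball of $\mathbb R^r$. For every $\kappa\ge1$, there is $K\in\mathcal K_\kappa(m)$ such that $(Y,Z)\sim K\cdot(m\otimes m)$ satisfies*

$$\mathbb E\big|s(Y)-\mathbb E[s(Z)\mid Y]\big|+\mathbb E|s(Y)-s(Z)|^2\le C_r\kappa^{-2/r}.$$

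**Proof.** By symmetry of $K$, the left-hand side is the supremum, over measurable $g:\mathcal Y\to\mathbb R^r$ with $|g|\le1$, of

$$F(K,g)=\mathbb E\Big[\tfrac12\big\langle g(Y)-g(Z),\,s(Y)-s(Z)\big\rangle+|s(Y)-s(Z)|^2\Big].$$

This function is affine in each argument and continuous in $K$ on the weak-star compact convex set $\mathcal K_\kappa(m)$. The minimax theorem (Fan, 1953) gives $\min_K\sup_gF=\sup_g\min_KF$. We may thus choose $K$ after $g$.

With $w=s+g/4\in[-2,2)^r$, completing the square gives

$$F(K,g)\le\mathbb E|w(Y)-w(Z)|^2.$$

Choose $J$ with $2^{Jr}\le\kappa<2^{(J+1)r}$. For $l=J,J-1,\dots,0$, consider the $2^{lr}$ dyadic subcubes of $[-2,2)^r$ of side $4\cdot2^{-l}$. Whenever the unassigned points $y$ with $w(y)$ in such a cube have mass at least $1/\kappa$, make them a cell. At least one cell is created. The final remainder has mass less than $1/\kappa$, and we add it to any cell.

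Let $K=\sum_G\mathbf 1_{G\times G}/m(G)$, the sum being over the cells. This kernel belongs to $\mathcal K_\kappa(m)$.

The mass assigned at level $l$ is at most $2^{(l+1)r}/\kappa$. For $l=J$ this follows from the choice of $J$. For $l<J$, it holds because each cube of level $l+1$ leaves mass less than $1/\kappa$ unassigned. Also, $Y$ or $Z$ lies in the remainder with probability at most $2/\kappa$. Since $r>2$,

$$\mathbb E|w(Y)-w(Z)|^2\le\frac{16r}\kappa\sum_{l=0}^J4^{-l}2^{(l+1)r}+\frac{32r}\kappa\le C_r\frac{2^{J(r-2)}}\kappa\le C_r\kappa^{-2/r}.\qquad∎$$
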